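# Colored-Gaussian Multiple Descriptions: Random Water Levels and the Comparison of Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that one source has a smaller rate-distortion function (RDF) than another at every mean-squared distortion. Is it also easier to encode into multiple descriptions (MD)? For Gaussian sources with bounded spectra we show that it is. Its two-description region contains that of the other source, and its minimum sum rate is no larger for any number of descriptions whose receivers form a tree. The reason is that the optimal Lagrangian cost of these problems is an exact average of reverse water-filling costs, over a random water level whose law does not depend on the source. The comparison can fail over a Gaussian broadcast channel, and also when the harder source is not Gaussian. In the latter case it survives for two symmetric descriptions at high resolution, up to a term quadratic in the side distortion, if the Gaussian spectrum is bounded away from zero and the central distortion is below half the side distortion.

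## I. Introduction

An MD encoder produces several messages, and each receiver reconstructs the source from the subset that reaches it. For two descriptions of a white Gaussian source under mean-squared error, the rate region is due to El Gamal and Cover [1] and Ozarow [2]. Chen, Tian and Diggavi [3] extended it to colored sources, as a minimization over distortion spectra. Østergaard, Kochman and Zamir [4] solved this minimization in the symmetric case. Their solution involves two Lagrange multipliers and the root of a cubic, and they point out that the multipliers are in general not water levels. For more descriptions, exact results are known for individual and central receivers [5], [6], and for the sum rate with tree-structured receivers [7].

These works treat one source at a time. We ask how two sources compare. If $R_X(D)\le R_Y(D)$ for all $D$, is every MD performance that is achievable for $Y$ also achievable for $X$?

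The closest result we know is Zamir's [8], [9]. It places the two-description region of a source between those of two white Gaussian sources, one with the same variance and one with the same entropy power. This ranks $X$ and $Y$ when the variance of $X$ is at most the entropy power of $Y$. It does not rank two colored spectra with equal variances and equal entropy powers. Nor is the answer apparent from [4]: on the coded band, the optimal central distortion *decreases* where the source spectrum increases, unlike any water-filling distortion.

In the first part of this paper we answer the question for Gaussian sources. The two multipliers of [4] turn out to determine a *random* water level. Its law is explicit and independent of the source, and the optimal rate per description is the mean of Shannon's rate at that level. The same representation holds for two descriptions with unequal rates, and for the sum rate of any tree (Theorem 1). In these problems, therefore, the order of Shannon's RDFs is exactly the order of MD performance (Theorem 2). One consequence is the best possible pair of bounds for Gaussian sources of given variance, entropy power and spectral range.

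In the second part we examine the limits of this principle. It fails for source-channel broadcasting, and it can fail when $Y$ is not Gaussian. For symmetric coding at high resolution, however, we bound the possible failure by a term of second order in the side distortion (Theorem 4), whereas the entropy-power bound can lose a first-order term.

Section II collects the known tools. Section III constructs the random water level, and Section IV compares Gaussian sources. Section V treats non-Gaussian sources, and Section VI concludes. The appendices contain the longer proofs.

## II. Preliminaries

### A. Gaussian Sources and Reverse Water-Filling

Logarithms are natural and distortion is mean-squared error. A *Gaussian source* $X$ is a zero-mean stationary Gaussian process with a bounded spectral density $S_X$, or an i.i.d. sequence of zero-mean Gaussian vectors. In the vector case $S_X$ lists the covariance eigenvalues, and rates and distortions are per component. We write $\langle f(S_X)\rangle$ for the average over frequencies or components. The entropy power is $\exp\langle\log S_X\rangle$.

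For any stationary source, let $R_X(D)$ be Shannon's information RDF, and set
$$\ell_X(\theta)=\inf_{D>0}\{2R_X(D)+D/\theta\},\qquad\theta>0 .$$
By convex duality, $R_X\le R_Y$ everywhere if and only if $\ell_X\le\ell_Y$ everywhere.

For a Gaussian source, reverse water-filling at level $\theta$ gives rate $r_X(\theta)=\langle\frac12\log^+(S_X/\theta)\rangle$ and distortion $d_X(\theta)=\langle\min(S_X,\theta)\rangle$. Hence
$$\ell_X(\theta)=2r_X(\theta)+\frac{d_X(\theta)}{\theta}=\langle \ell_\theta(S_X)\rangle,\qquad \ell_\theta(\eta)\triangleq\int_0^\eta\frac{dx}{\max(x,\theta)}. \tag{1}$$

### B. MD Coding

An encoder maps a source block to $L$ messages of rates $R_1,\dots,R_L$. A receiver is a set $A\subseteq\{1,\dots,L\}$ of messages, and $D_A$ is its distortion. The *MD region* is the closure of the set of achievable rates and distortions. It is convex, and closed under increasing any coordinate.

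The receivers form a *tree* if they include the full set and all singletons, and any two of them are nested or disjoint. For positive weights, let
$$\Lambda_X=\min\Big\{2\sum_i\mu_iR_i+\sum_Ab_AD_A\Big\},\tag{2}$$
where the minimum is over the MD region. We consider two problems:

- **(T)** any $L$ and any tree, with all $\mu_i=1$;
- **(U)** $L=2$ with all three receivers, and $\mu_1\ne\mu_2$.

In (U) we rescale and relabel so that $(\mu_1,\mu_2)=(1+m,1)$ with $m>0$. In (T) we put $m=0$. For $L=2$ the central receiver has index $0$. The symmetric MD RDF $R_X(D_S,D_C)$ is the least rate per description with side distortions $D_S$ and central distortion $D_C$.

### C. Reduction to a Single Frequency

For $W=(W_1,\dots,W_L)$, let $C(W)=D(P_W\|\prod_iP_{W_i})$. The following inequalities underlie Ozarow's converse [2] and its extensions [5]–[7].

**Lemma 1.** Let $\mathbf X\in\mathbb R^n$ have finite variance and finite differential entropy, and let $I(\mathbf X;W)<\infty$. Let $\mathbf V=\mathbf X+\mathbf Z$, where $\mathbf Z$ is independent of $(\mathbf X,W)$ and has independent $\mathcal N(0,t_k)$ components. With $d_k=\operatorname{mmse}(X_k|W)$,
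$$2h(\mathbf V|W)\le\sum_k\log 2\pi e(d_k+t_k),\tag{3}$$
$$2h(\mathbf V|W)-2h(\mathbf X|W)\ge\sum_k\log(1+t_k/d_k).\tag{4}$$
Both are equalities for a scalar $\mathbf X$ jointly Gaussian with $W$. If $W$ is partitioned into groups $W_c$, then
$$C(W)\ge\sum_c\big[C(W_c)+I(\mathbf V;W_c)\big]-I(\mathbf V;W),\tag{5}$$
with equality if the groups are conditionally independent given $\mathbf V$.

*Proof:* Inequality (3) is the Gaussian maximum-entropy bound. The left side of (4) equals $2h(\mathbf Z)-2h(\mathbf Z|\mathbf V,W)$, and linear estimation of $Z_k$ from $V_k-E[X_k|W]$ has error $t_kd_k/(t_k+d_k)$. The gap in (5) is the conditional divergence between $P_{W|\mathbf V}$ and $\prod_cP_{W_c|\mathbf V}$. ∎

For $L=2$, a common noise variance $t$, and per-component distortions $D_i$, the lemma and Jensen's inequality give
$$\frac2n\big[I(\mathbf X;W)+C(W)\big]\ge\frac2n\big[h(\mathbf X)+h(\mathbf V)\big]+\log\frac{D_0+t}{(2\pi e)^2D_0(D_1+t)(D_2+t)}.\tag{6}$$

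Now let
$$F(\mathbf X;W)=2mI(\mathbf X;W_1)+2I(\mathbf X;W)+2C(W)+\sum_Ab_A\operatorname{mmse}(\mathbf X|W_A),$$
where the error of a vector is summed over its components.

**Definition 1 (Spectral cost).** A continuous function $J$ with $J(0)=0$ is the *spectral cost* of the problem if:

(a) $F(\mathbf X;W)\ge\sum_kJ(\eta_k)$ whenever $\mathbf X$ has independent $\mathcal N(0,\eta_k)$ components and $W$ takes finitely many values;

(b) for each $\eta>0$, some jointly Gaussian scalars $(X,W_1,\dots,W_L)$ satisfy $\operatorname{Var}X=\eta$ and $F(X;W)=J(\eta)$.

**Lemma 2 (cf. [3]).** If $J$ is the spectral cost, then $\Lambda_X=\langle J(S_X)\rangle$ for every Gaussian source.

*Proof:* The messages of a code satisfy $I(\mathbf X;W)+C(W)=\sum_iH(W_i)$ and $I(\mathbf X;W_1)=H(W_1)$. Diagonalizing the block covariance and applying (a) and Szegő's theorem gives the lower bound.

For an i.i.d. source, the rates $R_i=I(X,W_1,\dots,W_{i-1};W_i)$ and distortions $\operatorname{mmse}(X|W_A)$ are achievable [1], [10]. So (b) settles the white case. In general, diagonalize a long block, and scale each nonzero component up so that its variance is the next multiple of $\epsilon$. Encode each of the boundedly many white groups separately. Scaling back does not increase any distortion. Let the block length grow, and then let $\epsilon\to0$. ∎

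## III. A Random Water Level

**Theorem 1 (Water-filling form of the MD cost).** Consider problem (T) or (U), and let $M=\sum_i\mu_i$. There is a positive random variable $\Theta$, whose law depends only on the weights and the receivers, such that every Gaussian source satisfies
$$\Lambda_X=M\,E[\ell_X(\Theta)].\tag{7}$$
Moreover, every minimizer in (2) satisfies
$$\sum_i\mu_iR_i=M\,E[r_X(\Theta)],\qquad\sum_Ab_AD_A=M\,E[d_X(\Theta)/\Theta].\tag{8}$$

The substance of (7) is that the mixture is positive. This is a condition on the third derivative of the spectral cost.

### A. Mixtures of Water-Filling Costs

**Definition 2 (Admissible function).** Let $J$ be $C^1$ on $[0,\infty)$ and $C^2$ outside a finite set, with $J(0)=J'(\infty)=0$. Put
$$N_J(\eta)=-\eta^2J''(\eta).$$
We call $J$ *admissible* if $N_J$ is bounded and nondecreasing, vanishes below some positive threshold, and is at least $1$ above it. Its *mass* is $N_J(\infty)$.

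The function $\ell_\theta$ is admissible with mass $1$. Sums of admissible functions are admissible, and their masses add. For admissible $J$, integration by parts gives
$$J'(\eta)=\int_\eta^\infty\frac{N_J(\theta)}{\theta^2}\,d\theta=\int\frac{dN_J(\theta)}{\max(\eta,\theta)},$$
and therefore
$$J(\eta)=\int\ell_\theta(\eta)\,dN_J(\theta).\tag{9}$$

### B. Trees of Receivers

We place one auxiliary noise at each internal node, as in [7], and show that adding a receiver on top of several subtrees preserves admissibility.

**Lemma 3.** Problem (T) has an admissible spectral cost $J$ of mass $L$, with $J'(0)=\sum_Ab_A$. The variables in Definition 1(b) can be chosen so that
$$\frac1{\operatorname{mmse}(X|W)}=\frac1\eta+J'(0)-J'(\eta).\tag{10}$$

*Proof:* We use induction on the tree. For a single receiver of weight $b$, the function $J=\ell_{1/b}$ has all the stated properties.

Otherwise, let the root have weight $b$, and let $J_c$ be the spectral costs of its maximal proper subtrees. Then $H=\sum_cJ_c$ is admissible with mass $L$. Let $y_*$ be its threshold and $B=H'(0)$. For $y>0$ define
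$$u=\frac1y+B-H'(y),\qquad d=\frac1{u+b},\qquad t=\frac1u-\frac1{u+b},\qquad\eta=y-t.\tag{11}$$
Note that $du/dy=(N_H(y)-1)/y^2$. For $y\le y_*$ we have $u=1/y$ and $\eta=y/(1+by)$. For $y\ge y_*$, $u$ is nondecreasing, so $t$ is nonincreasing. Thus $y\mapsto\eta$ is an increasing bijection of $(0,\infty)$, and we may define
$$J(\eta)=H(\eta+t)-Bt+\log\frac{\eta(d+t)}{d(\eta+t)}+bd.\tag{12}$$

*Property (a).* Add to component $k$ a noise whose variance $t_k$ is given by (11) at $\eta=\eta_k$. This raises every minimum mean-squared error by $\sum_kt_k$. By (5),
$$F(\mathbf X;W)\ge2I(\mathbf X;W)-2I(\mathbf V;W)+b\operatorname{mmse}(\mathbf X|W)+\sum_cF_c(\mathbf V;W_c)-B\sum_kt_k,$$
where $F_c$ is the functional of subtree $c$. Apply (4) to the first two terms and the induction hypothesis to each $F_c$. The convex function $x\mapsto\log(1+t/x)+bx$ is minimized where $1/x-1/(x+t)=b$, that is, at $x=d$. The result is $F\ge\sum_kJ(\eta_k)$.

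*Property (b).* Let $V\sim\mathcal N(0,y)$, and generate the optimal variables of the subtrees conditionally independently given $V$. Their contributions to the posterior precision add, so (10) gives $\operatorname{mmse}(V|W)=1/u$. Let $X$ be $E[V|W]$ plus an independent $\mathcal N(0,d)$ variable. If $Z\sim\mathcal N(0,t)$ is independent, then $(X+Z,W)$ has the law of $(V,W)$. Hence $\operatorname{Var}X=\eta$, $\operatorname{mmse}(X|W)=d$, and every step above is an equality.

*Admissibility.* By (11), the partial derivatives of the right side of (12) in $t$ and in $d$ vanish. Therefore
$$J'(\eta)=H'(y)+\frac1\eta-\frac1y=\frac1\eta+B-u .$$
So $J$ has the required smoothness, and $J'(\infty)=0$. For $y\le y_*$, (12) reduces to $J(\eta)=(B+b)\eta$. This gives $J'(0)=B+b$, and (10) follows.

For $y>y_*$, put $p=N_H(y)-1\ge0$ and $\kappa=u^{-2}-(u+b)^{-2}$. Then $d\eta/dy=1+p\kappa/y^2$, and
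$$N_J(\eta)=1+\eta^2\frac{du}{d\eta}=1+\frac{p}{(1+t/\eta)^2+p\kappa/\eta^2}.\tag{13}$$
As $\eta$ grows, $p$ does not decrease, while $t/\eta$ and $\kappa/\eta^2$ decrease to zero. Hence $N_J$ is nondecreasing, is at least $1$, and tends to $L$. ∎

### C. Unequal Rates

**Lemma 4.** Problem (U) has an admissible spectral cost of mass $2+m$.

*Proof:* See Appendix A. ∎

*Proof of Theorem 1:* Let $\Theta$ have distribution function $N_J/M$. Then (7) follows from (1), (9) and Lemmas 2–4.

For (8), take a minimizer and multiply the source by $\sqrt s$. The same rates remain achievable with distortions $sD_A$, so
$$\langle J(sS_X)\rangle\le2\sum_i\mu_iR_i+s\sum_Ab_AD_A,$$
with equality at $s=1$. Differentiating there gives $\sum_Ab_AD_A=\langle S_XJ'(S_X)\rangle$. Since $\eta\ell_\theta'(\eta)=\min(\eta,\theta)/\theta$, this is the second identity in (8). The first follows by subtraction from (7). ∎

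### D. The Symmetric Case

Consider the cost $R+\lambda_1D_S+\lambda_2D_C$ studied in [4]. It corresponds to $b_1=b_2=2\lambda_1$ and $b_0=4\lambda_2$. For $y\ge1/(2\lambda_1)$, put
$$u=4\lambda_1-\frac1y,\qquad\theta=y-\frac1u+\frac1{u+4\lambda_2}.$$
Then (13) gives
$$\Pr\{\Theta\le\theta\}=\frac12+\frac{\theta^2}{2\left[y^2+u^{-2}-(u+4\lambda_2)^{-2}\right]}.$$
The smallest value of $\Theta$ is $1/(2\lambda_1+4\lambda_2)$, which is the support threshold found in [4]. It has probability $1/(2-\alpha^2)$, where $\alpha=\lambda_1/(\lambda_1+2\lambda_2)$. The remaining probability is spread over all higher levels. By (8), the optimal rate per description is
$$R=E\Big\langle\tfrac12\log^+\frac{S_X}{\Theta}\Big\rangle .$$

## IV. Comparison of Gaussian Sources

**Theorem 2 (Comparison).** For Gaussian sources $X$ and $Y$ as in Section II-A, the following are equivalent.

1. $R_X(D)\le R_Y(D)$ for all $D>0$.
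2. The two-description region of $X$ contains that of $Y$.
3. $R_X(D_S,D_C)\le R_Y(D_S,D_C)$ for all $D_S,D_C>0$.
4. For every $L$, every tree and all positive distortion constraints, the minimum sum rate of $X$ is at most that of $Y$.

*Proof:* Statement 1 gives $\ell_X\le\ell_Y$, so $\Lambda_X\le\Lambda_Y$ by (7). A closed convex subset of the nonnegative orthant that is closed under increasing coordinates is the intersection of its supporting half-spaces with positive weights. This gives statements 2 and 4. Statement 2 implies 3. Statement 3 with $D_S=D_C$ is statement 1, and so is statement 4 with $L=1$. ∎

When these statements hold, we say that $X$ is *easier* than $Y$.

### A. Equal Variance and Equal Entropy Power

The next criterion uses the classical sign-change argument for Chebyshev systems [11].

**Proposition 1.** Let the Gaussian sources $X$ and $Y$ have equal variances and equal positive entropy powers. Suppose that
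$$\Delta(x)=\langle\mathbf 1\{S_Y>x\}\rangle-\langle\mathbf 1\{S_X>x\}\rangle$$
is nonnegative on an interval $(x_1,x_2)$, where $0<x_1<x_2<\infty$, and nonpositive almost everywhere outside it. Then $X$ is easier than $Y$.

*Proof:* The two equalities say that $\int\Delta\,dx=\int\Delta\,dx/x=0$. By (1),
$$\ell_Y(\theta)-\ell_X(\theta)=\int_0^\infty\Delta(x)\min(1/x,1/\theta)\,dx .$$
The second factor is concave in $1/x$. Subtract from it the affine function of $1/x$ that agrees with it at $x_1$ and $x_2$. The integral is unchanged, and the integrand becomes nonnegative. ∎

**Corollary 1 (Extremal spectra).** Consider the stationary Gaussian sources with a given variance $\sigma^2$, a given entropy power, and $0<s_{\min}\le S\le s_{\max}$. If this class is nonempty, it has a hardest member and an easiest member. The hardest spectrum has values in $\{s_{\min},c\}$ and the easiest in $\{c',s_{\max}\}$, for suitable $c$ and $c'$.

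*Proof:* Consider the spectra with values in $\{s_{\min},c\}$ and mean $\sigma^2$. As $c$ moves from $\sigma^2$ to $s_{\max}$, their entropy power moves continuously from the largest possible value to the smallest. So one of them, $S_Y$, is in the class.

Against any other member $S_X$, the function $\Delta$ vanishes below $s_{\min}$, is nondecreasing on $[s_{\min},c)$, and is nonpositive above $c$. Either $\Delta=0$ almost everywhere or Proposition 1 applies. The easiest member is obtained in the same way. ∎

These two spectra bound the whole class at all operating points of Theorem 2 at once. Since they belong to the class, the bounds cannot be improved.

### B. Example

The numerical example of [4] is the moving-average spectrum $S_Y=1+\cos\omega$. The autoregressive spectrum $S_X=1/(3-2\sqrt2\cos\omega)$ has the same variance $1$ and the same entropy power $1/2$.

Both spectra increase with $\cos\omega$. The ratio $S_Y/S_X$ is a concave quadratic in $\cos\omega$, and it exceeds $1$ on a single interior interval. So Proposition 1 applies. The autoregressive source is easier at every operating point, although its spectral peak is almost three times as high.

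### C. Broadcast Channels

Theorem 2 does not extend to all networks.

**Proposition 2.** Let $X$ and $Y$ be vector Gaussian sources with eigenvalues $(2,2,9)$ and $(1,6,6)$, respectively. Then $X$ is easier than $Y$. Nevertheless, over some two-receiver Gaussian broadcast channel, a distortion pair is achievable for $Y$ and not for $X$.

*Proof:* See Appendix B. ∎

## V. Non-Gaussian Sources

### A. An Entropy Power Inequality for the Whole RDF

For a random vector $\mathbf Y$, write $\ell_{\mathbf Y}(\theta)=\inf_U\{2I(\mathbf Y;U)+\operatorname{mmse}(\mathbf Y|U)/\theta\}$.

**Theorem 3.** Let $\mathbf Y\in\mathbb R^n$ have finite variance, and let $\mathbf Z\sim\mathcal N(0,tI)$ be independent of it, with $t>0$. Then
$$2I(\mathbf Y;\mathbf Y+\mathbf Z)\ge\int_0^\infty\ell_{\mathbf Y}(\theta)\,\frac{2t\theta}{(\theta+t)^3}\,d\theta,\tag{14}$$
with equality for Gaussian $\mathbf Y$ of any covariance.

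*Proof:* See Appendix C. ∎

Inserting the Shannon lower bound into (14) recovers the entropy power inequality with a white Gaussian summand. Liu [12] used integrals of a similar Lagrangian to estimate entropic transport costs up to constant factors. For our purpose the equality case is essential.

### B. Comparison at High Resolution

**Theorem 4.** Let $X$ be a Gaussian source. Let $Y$ be any stationary source of finite variance with $R_Y(D)\ge R_X(D)$ for all $D>0$. If $0<2D_C<D_S\le\frac12\inf S_X$, then
$$R_Y(D_S,D_C)\ge R_X(D_S,D_C)+\frac14\Big\langle\log\Big(1-\frac{D_S^2}{S_X^2}\Big)\Big\rangle .$$

*Proof:* Let $\mathbf Y$ be a block of $n$ components. The RDF of a stationary source is the infimum of its block RDFs, so $\ell_{\mathbf Y}\ge n\ell_Y\ge n\ell_X$. Theorem 3 and its equality case give
$$\tfrac2nh(\mathbf Y+\mathbf Z)\ge\langle\log2\pi e(S_X+t)\rangle .$$
This also holds at $t=0$, because differential entropy is upper semicontinuous under mean-square convergence. Taking $t=D_S-2D_C$ in (6) yields
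$$4R_Y(D_S,D_C)\ge\Big\langle\log\frac{S_X(S_X+D_S-2D_C)}{4D_C(D_S-D_C)}\Big\rangle .$$
For $X$, use the distortions $(D_S,D_C)$ at every frequency. Our assumptions give $2D_S-S_X\le D_C\le(2/D_S-1/S_X)^{-1}$, which is the range of Ozarow's formula. Hence [3], [4],
$$4R_X(D_S,D_C)\le\Big\langle\log\frac{S_X(S_X-D_C)^2}{4D_C(D_S-D_C)(S_X-D_S)}\Big\rangle .$$
The ratio of the two arguments is
$$1-\Big(\frac{D_S-D_C}{S_X-D_C}\Big)^2\ge1-\frac{D_S^2}{S_X^2}.\qquad∎$$

*Remark 1.* Suppose that $X$ and $Y$ have the same entropy power $P$. The bound of [8], [9] has $\log(P+t)$ in place of $\langle\log(S_X+t)\rangle$. It therefore falls below $R_X(D_S,D_C)$ by
$$\tfrac14(D_S-2D_C)\big(\langle1/S_X\rangle-1/P\big)+O(D_S^2).$$
The first-order term is positive unless $X$ is white.

### C. Failure of the Exact Comparison

**Proposition 3.** There are i.i.d. vector sources $X$ and $Y$ of dimension four, with $X$ Gaussian and $R_X\le R_Y$ everywhere, such that the two-description region of $Y$ is not contained in that of $X$.

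*Proof:* See Appendix D. ∎

The violation in our example is numerically tiny. Its Gaussian source has zero eigenvalues, so it does not show that the correction term in Theorem 4 is necessary.

## VI. Conclusions and Discussion

For two descriptions of a Gaussian source, and for the sum rate of any tree, the optimal cost is that of reverse water-filling at a random, source-independent level. Shannon's RDF therefore decides which of two Gaussian sources is easier in these problems. The counterexamples show that both the source model and the network matter.

We have not treated unequal rate weights for $L\ge3$, or receivers that do not form a tree. We also do not know whether the correction term in Theorem 4 can be removed.

## Appendix A: Proof of Lemma 4

For $0<t<1/b_2$, define the decreasing functions
$$\phi_0(x)=\frac1x-\frac1{x+t},\qquad\phi_1(x)=\frac mx+\frac1{x+t},\qquad\phi_2(x)=\frac1{x+t}.$$
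By Lemma 1, with (3) also used without noise, $F(\mathbf X;W)\ge\sum_kG(\eta_k,t_k)$ for any choice of the $t_k$, where
$$G(\eta,t)=\sum_{i=0}^2\ \min_{0<d\le\eta}\Big\{\int_d^\eta\phi_i(x)\,dx+b_id\Big\}.$$
The minimizers are $d_i=\min(\eta,\delta_i(t))$, where $\phi_i(\delta_i)=b_i$.

Suppose that
$$\frac1{d_0+t}+\frac1{\eta+t}=\frac1{d_1+t}+\frac1{d_2+t}.\tag{15}$$
Take $V\sim\mathcal N(0,\eta+t)$ and conditionally independent Gaussian observations $W_1,W_2$ with $\operatorname{mmse}(V|W_i)=d_i+t$. By (15), $\operatorname{mmse}(V|W)=d_0+t$. Let $X$ be $E[V|W]$ plus an independent $\mathcal N(0,d_0)$ variable. As in Lemma 3, $F(X;W)=G(\eta,t)$.

It thus suffices to find a continuous $t(\eta)$ satisfying (15), and to check that $J(\eta)=G(\eta,t(\eta))$ is admissible. Condition (15) says that $\partial G/\partial t=0$, so
$$J'(\eta)=\sum_i\min(\phi_i(\eta),b_i).$$

*Small variances.* As $t$ grows, $\delta_0$ increases from zero, $\delta_1$ decreases, and $\delta_2=1/b_2-t$ decreases to zero. So there is a unique $t_*$ with $\delta_0=\min(\delta_1,\delta_2)$. Let $\eta_a\le\eta_b$ be the values $\delta_1(t_*),\delta_2(t_*)$ in increasing order.

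For $\eta\le\eta_b$ take $t=t_*$. One of $d_1,d_2$ equals $\eta$ and the other equals $d_0$, so (15) holds. Below $\eta_a$ we have $N_J=0$. On $(\eta_a,\eta_b)$, $J'$ is either $(1+m)/\eta+b_2$ or $1/\eta+b_1$. There $N_J$ is constant, equal to $1+m$ or to $1$.

*Large variances.* For $t\le t_*$, let $a_i=\delta_i+t$, $u_i=1/a_i$, and $s(t)=u_1+u_2-u_0$. Then $u_2=b_2$, and
$$t=\frac1{u_0}-\frac1{b_0+u_0}=\frac1{u_1}-\frac m{b_1-u_1}.$$
Implicit differentiation gives
$$u_0'=-\frac1{a_0^2-\delta_0^2},\qquad u_0''=\frac{2(a_0^3-\delta_0^3)}{(a_0^2-\delta_0^2)^3}\ge\frac2{a_0^3},$$
$$u_1'=-\frac1{a_1^2+\delta_1^2/m},\qquad u_1''=\frac{2(a_1^3-\delta_1^3/m^2)}{(a_1^2+\delta_1^2/m)^3}\le\frac2{a_1^3}.$$
Since $a_0\le a_1$, it follows that $s'>0$ and $s''\le0$.

Moreover, $s(t_*)=1/(\eta_b+t_*)$, and $s\to-\infty$ as $t\to0$. The equation $\eta=1/s(t)-t$ therefore defines a decreasing function $t(\eta)$ on $[\eta_b,\infty)$ with $t(\eta_b)=t_*$. As $u_0\ge\max(u_1,u_2)$, we have $s\le\min_iu_i$, that is, $\eta\ge\max_i\delta_i$. Hence $d_i=\delta_i$, and (15) holds.

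In this range $J'=(1+m)/\eta+s$, which tends to zero, and
$$N_J(\eta)=1+m+\Big[\Big(1+\frac t\eta\Big)^2+\frac1{\eta^2s'(t)}\Big]^{-1}.$$
As $\eta$ grows, $t$ decreases and $s'(t)$ does not decrease. So $N_J$ exceeds $1+m$ and increases to $2+m$. ∎

## Appendix B: Proof of Proposition 2

Both triples have sum $13$ and product $36$, and $\Delta$ is positive only between $2$ and $6$. By Proposition 1, $X$ is easier than $Y$.

The channel is used once per source vector. It has three parallel inputs with power constraints $(P_k)=(1,6,6)$. Let $D_1=1/2$ and $D_2=1/4$. Receiver $j$ sees input $k$ in independent Gaussian noise of variance $\sigma_{jk}^2=D_jP_k/(P_k-D_j)$. Its capacity is $C_j=\frac12\log(36/D_j^3)$. Sending $Y$ uncoded achieves $(D_1,D_2)$.

Suppose that codes for $n$ vectors $\mathbf X$ of the other source approach this pair. We use the auxiliary variable of Reznic, Feder and Zamir [13]. Let $\mathbf B_j$ be the output of receiver $j$, with subchannel $k$ divided by $(P_k+\sigma_{jk}^2)^{1/2}$.

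Since $I(\mathbf X;\mathbf B_j)\le nC_j$, the three component distortions at receiver $j$ have geometric mean at least $D_j$. Their arithmetic mean is at most $D_j+o(1)$, so each tends to $D_j$.

Let $\mathbf V$ be the component $\mathbf X_3$ of variance $9$ plus white Gaussian noise of variance $t$. Independence of the components gives
$$I(\mathbf X;\mathbf B_2|\mathbf V)\ge I(\mathbf X_3;\mathbf B_2)-I(\mathbf V;\mathbf B_2)+I(\mathbf X_1,\mathbf X_2;\mathbf B_2).$$
By (3), (4) and Jensen's inequality, up to $o(1)$ terms,
$$\tfrac2nI(\mathbf V;\mathbf B_1)\ge\log\frac{9+t}{D_1+t},\qquad\tfrac2nI(\mathbf X;\mathbf B_2|\mathbf V)\ge2C_2-\log\frac{9+t}{D_2+t}.$$

Put
$$\rho=\max_k\frac{P_k+\sigma_{2k}^2}{P_k+\sigma_{1k}^2}=\frac{22}{23},\qquad\mathbf B'=\sqrt\rho\,\mathbf B_2+\sqrt{1-\rho}\,\mathbf Z',$$
with $\mathbf Z'$ independent standard Gaussian. Then $\mathbf B_1$ is a stochastically degraded version of $\mathbf B'$, which has average power at most $1$. With $h_0=\frac{3n}2\log2\pi e$, the conditional entropy power inequality gives $h(\mathbf B'|\mathbf V)\ge\rho h(\mathbf B_2|\mathbf V)+(1-\rho)h_0$. Thus
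$$I(\mathbf V;\mathbf B_1)\le h_0-h(\mathbf B'|\mathbf V)\le\rho\,[h_0-h(\mathbf B_2|\mathbf V)]=\rho\,[nC_2-I(\mathbf X;\mathbf B_2|\mathbf V)].$$
Combining the bounds,
$$\log\frac{9+t}{D_1+t}\le\rho\log\frac{9+t}{D_2+t}.$$
Letting $t\to\infty$ gives $34/35\le22/23$, a contradiction. ∎

## Appendix C: Proof of Theorem 3

Let $\nu$ be the measure with density $2t\theta/(\theta+t)^3$. Direct integration gives
$$\int\frac{\nu(d\theta)}{\max(x,\theta)}=\frac1{x+t}.\tag{16}$$
Hence $\int\ell_\theta(\eta)\,\nu(d\theta)=\log(1+\eta/t)$, which is the equality case.

For the inequality, first let $\mathbf Y$ have finite support. We split its law repeatedly into more concentrated pieces. This is in the spirit of the measure decompositions of [14], but each split here is an optimal test channel.

*Optimal posteriors are sub-Gaussian.* Call a law with mean $\mathbf m$ *$\theta$-sub-Gaussian* if $\log Ee^{\mathbf a\cdot(\mathbf Y-\mathbf m)}\le\theta|\mathbf a|^2/2$ for all $\mathbf a$.

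The quantity $\ell_{\mathbf Y}(\theta)-2H(\mathbf Y)$ is the lower convex envelope, at the law of $\mathbf Y$, of the continuous function
$$f(\pi)=-2H(\pi)+\operatorname{tr}\operatorname{Cov}(\pi)/\theta .$$
So a finite-valued optimal $U$ exists, and $f$ touches its envelope at each posterior $\pi$. On the laws $\pi'\ll\pi$, the function $f$ then lies above its tangent at $\pi$. In terms of the means, this says that
$$2D(\pi'\|\pi)\ge|\mathbf m'-\mathbf m|^2/\theta.\tag{17}$$
By the Donsker–Varadhan formula, (17) for all $\pi'$ is equivalent to $\pi$ being $\theta$-sub-Gaussian.

*Successive splitting.* Choose $\theta_0$ so large that $\mathbf Y$ is $\theta_0$-sub-Gaussian. Fix $0<q<1$ and let $\theta_k=q^k\theta_0$. Let $U_0$ be constant. Let $U_k$ consist of $U_{k-1}$ and the output of an optimal channel, at level $\theta_k$, for the law of $\mathbf Y$ given $U_{k-1}$. Put
$$\Delta_k=\operatorname{mmse}(\mathbf Y|U_{k-1})-\operatorname{mmse}(\mathbf Y|U_k).$$
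Comparison with a constant output gives $2I(\mathbf Y;U_k|U_{k-1})\le\Delta_k/\theta_k$. Sub-Gaussianity gives $\operatorname{mmse}(\mathbf Y|U_k)\le n\theta_k\to0$.

For a given $\theta$, use the last $U_k$ with $\theta_k\ge\theta$, or $U_0$ if there is none. This shows that
$$\ell_{\mathbf Y}(\theta)\le\sum_{k\ge1}\frac{\Delta_k}{\max(\theta,\theta_k)},\qquad\text{so by (16)}\qquad\int\ell_{\mathbf Y}\,d\nu\le\sum_{k\ge1}\frac{\Delta_k}{\theta_k+t}.$$

Given $U_{k-1}$, the vector $\mathbf V=\mathbf Y+\mathbf Z$ is $(\theta_{k-1}+t)$-sub-Gaussian. Revealing $U_k$ moves its conditional mean by $\Delta_k$ in mean square. By data processing and the Donsker–Varadhan formula,
$$2I(\mathbf Y;\mathbf V)\ge\sum_{k\ge1}2I(U_k;\mathbf V|U_{k-1})\ge\sum_{k\ge1}\frac{\Delta_k}{\theta_{k-1}+t}\ge q\int\ell_{\mathbf Y}\,d\nu .$$
Letting $q\to1$ proves (14) for finite support.

*General laws.* Let $\mathbf Y_j$ be conditional expectations of $\mathbf Y$ on finite partitions, converging to $\mathbf Y$ in mean square. A test channel for $\mathbf Y_j$ is also one for $\mathbf Y$, so
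$$\ell_{\mathbf Y}(\theta)\le\ell_{\mathbf Y_j}(\theta)+E|\mathbf Y-\mathbf Y_j|^2/\theta .$$
Fatou's lemma and the upper semicontinuity of $h(\mathbf Y_j+\mathbf Z)$ complete the proof. ∎

## Appendix D: Proof of Proposition 3

In this appendix, rates and distortions are summed over the four components. By Poisson summation,
$$\vartheta(v)\triangleq\sum_{l\in\mathbb Z}e^{-2\pi^2l^2v}=\frac1{\sqrt{2\pi v}}\max_y\sum_{k\in\mathbb Z}e^{-(k-y)^2/2v},$$
with the maximum at $y=0$. Thus $\vartheta(v)$ decreases and $\sqrt v\,\vartheta(v)$ increases.

Let $Q$ be a large even integer. The source $Y$ has four independent components. One of them, $U$, is uniform on $\{1,\dots,Q\}$, and the other three are $\mathcal N(0,0.4)$. The Gaussian source $X$ has eigenvalues $(\eta,1.2,0,0)$, where $2\pi e\eta=Q^2/\vartheta(1.1)^2$.

*Order of the RDFs.* The Gibbs inequality, applied to each posterior of $U$, gives
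$$\ell_U(\theta)\ge\log\frac{Q^2}{2\pi\theta\,\vartheta(\theta)^2}=\log\frac{e\eta}\theta+2\log\frac{\vartheta(1.1)}{\vartheta(\theta)}.$$
Hence $\ell_U(\theta)\ge\ell_\theta(\eta)$ for $1.1\le\theta\le\eta$. The same holds for $\theta>\eta$, because $\theta\ell_U(\theta)$ is nondecreasing.

The other components contribute $g(\theta)=3\ell_\theta(0.4)-\ell_\theta(1.2)\ge0$ to $\ell_Y-\ell_X$. It remains to check that $g(\theta)\ge2\log\vartheta(\theta)$ for $\theta<1.1$. On $[0.4,1.1]$,
$$g\ge\tfrac1{11}-\log\tfrac{12}{11}>0.003,\qquad2\log\vartheta\le2\log\vartheta(0.4)<0.002 .$$
For $\theta<0.4$, $g$ exceeds $g(0.4)$ by $2\log(0.4/\theta)$, while $2\log\vartheta$ exceeds its value at $0.4$ by at most $\log(0.4/\theta)$. Thus $R_X\le R_Y$.

*MD costs.* Use the cost $2(R_1+R_2)+(D_1+D_2)/6+2D_0/3$. Its threshold is $1.2$, so $J(1.2)=1.2$. Apply (6) with $t=2$ to the first component of $X$. The resulting bound on the cost is minimized at $D_0=1$ and $D_1=D_2=4$, so
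$$\Lambda_X-1.2\ge\log\frac{\eta^2}{12}+2=\log\frac{Q^4}{48\pi^2}-4\log\vartheta(1.1).\tag{18}$$

For $Y$, give the Gaussian components zero rate, at cost $1.2$. Describe $U$ through an integer version of the differential test channel of [4]:
$$W_1=U+Z_++Z_-,\qquad W_2=U+Z_+-Z_- .$$
Here $Z_+$ is independent of $U$, with probabilities proportional to $e^{-k^2/2}$ on $\mathbb Z$. Given $(U,Z_+)$, the variable $Z_-$ has probabilities proportional to $e^{-k^2/6}$ on the integers with the parity of $U+Z_+$.

The reconstructions $W_1$, $W_2$ and $(W_1+W_2)/2$ have weighted distortion $EZ_+^2+EZ_-^2/3$. By [1], the sum rate $H(W_1)+H(W_2)-H(Z_+,Z_-|U)$ is achievable.

Each $W_i$ is even, and its expected distance from $[1,Q]$ is $O(1/Q)$. Comparing with the law on the even integers proportional to $e^{-\operatorname{dist}(w,[1,Q])}$ gives $H(W_i)\le\log(Q/2)+o(1)$.

The two parities of $U+Z_+$ are equally likely, so
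$$2H(Z_+,Z_-|U)=EZ_+^2+\tfrac13EZ_-^2+\log\big(2\pi\,\vartheta(1)^2\,\Sigma_{\rm e}\Sigma_{\rm o}\big),$$
where $\Sigma_{\rm e}$ and $\Sigma_{\rm o}$ are the sums of $e^{-k^2/6}$ over even and odd $k$. By Poisson summation these equal $\sqrt{3\pi/2}\,\sum_l(\pm1)^le^{-3\pi^2l^2/2}$. Their product is therefore at least $\frac{3\pi}2(1-4e^{-3\pi^2})$. It follows that
$$\Lambda_Y-1.2\le\log\frac{Q^4}{48\pi^2}-2\log\vartheta(1)-\log(1-4e^{-3\pi^2})+o(1).\tag{19}$$
Finally,
$$2\log\vartheta(1)+\log(1-4e^{-3\pi^2})>10^{-8},\qquad4\log\vartheta(1.1)<4\cdot10^{-9}.$$
By (18) and (19), $\Lambda_Y<\Lambda_X$ for large $Q$. ∎
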